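# How Many Confounders Can Be Adjusted? Minimax Limits, up to Logarithms, for Gene Selection in Survival Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the partially linear additive accelerated failure time model, the effects of $p$ genes are estimated after nonparametric adjustment for $d$ confounders. We ask how large $d$ may be. We assume bounded variables, a fixed number of active genes, independent censoring with bounded inverse weights, gene variation that the confounders do not explain, and second-order Sobolev confounder effects. The distribution of the confounders is unknown and arbitrary. The minimax error for the gene coefficients is then $\sqrt{\log p/n}+d^{5/2}/n^2$, up to a logarithmic factor in the second term, whenever this sum is small. No method is uniformly consistent once $d\ge n^{4/5}(\log n)^{2/5}$. The logarithm in the lower bound cannot be deleted: for fixed $p$ we construct an estimator that remains consistent slightly beyond $d=n^{4/5}$. In contrast, Kaplan–Meier weighted spline regression with nonrandom knots can be inconsistent at $d=n^{2/3}$, even when the active gene is known.

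**Key words and phrases:** Accelerated failure time model; Additive model; Confounder adjustment; Minimax lower bound; Variable selection.

## 1 Introduction

Studies that relate gene expression to survival usually record clinical and environmental variables as well. Xia et al. [2016] adjust for them through the model

$$T=\mathbf X^T\boldsymbol\beta+\sum_{k=1}^d g_k(U_k)+\varepsilon. \tag{1}$$

Here $T$ is a log failure time, $\mathbf X$ holds $p$ genes, and the $g_k$ are unknown smooth functions. They fit splines by the Kaplan–Meier weighted least squares of Stute [1993] and penalize $\boldsymbol\beta$. They note that practitioners adjust for as many relevant confounders as they can, and they describe the setting by $d\ll n$. Their rates, however, do not involve $d$. This leaves open how far their procedure, or any other, can be pushed.

Earlier work treats neighbouring problems. Yu et al. [2019] give minimax rates for sparse partially linear additive models, where the lower bound for $\boldsymbol\beta$ is the usual sparse regression rate. Cattaneo et al. [2018] allow the number of series terms to be proportional to $n$, provided that the approximation error is negligible. Armstrong et al. [2020] show that penalized partialling out is optimal among linear estimators for a fixed design. Ferrere et al. [2026] estimate the additive function itself when $d$ grows and the joint density is bounded above and below. With known marginals and two derivatives, its minimax squared error is $dn^{-4/5}$.

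The closest results concern dense linear models with unknown covariance. Kong and Valiant [2018] introduced polynomial approximation with unbiased moment estimates in that setting. Lu [2026] found the minimax rate for one coefficient when the dimension is proportional to $n$ and the design is a well-conditioned linear transform of independent variables. Spline features of arbitrarily dependent confounders have neither of these two design properties.

Our main contribution is a lower bound for model (1) over the whole range in which confounding dominates sampling error. Under the conditions in the abstract, the cost of confounding is at least of order $\min\{1,d^{5/2}/(n^2\log n)\}$ and at most of order $d^{5/2}/n^2$. For fixed $p$ we reduce the latter term by a factor $\log\log n/\sqrt{\log n}$, at a small cost in sampling error. Gene effects thus remain estimable after $dn^{-4/5}$ has ceased to be small. We also show that the weighted spline estimator falls short of these limits by a power of $n$. We do not determine the exact power of the logarithm.

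Section 2 describes two estimators, Section 3 states the results, and Section 4 discusses what remains open. Conditions and proofs are in the Appendix.

## 2 Two estimation procedures

We observe $n$ independent copies of $(Y,\delta,\mathbf X,\mathbf U)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$, and $C$ is the log censoring time. With the sample ordered by $Y$, put

$$W_{(i)}=\delta_{(i)}\prod_{j<i}\Big(\frac{n-j+1}{n-j}\Big)^{1-\delta_{(j)}}.$$

This is $n$ times the Kaplan–Meier weight. Following Koul et al. [1981], we attach it to the response and set $\tilde Y_i=W_iY_i$.

Fix an integer $m\ge1$. The case considered by Xia et al. is $m=2$. For a function on $[0,1]$ let

$$\|f\|_W^2=\sum_{j<m}f^{(j)}(0)^2+\int_0^1 (f^{(m)})^2 .$$

Let $\mathcal H$ be the Hilbert space of tuples $f=(f_1,\dots,f_d)$ with $\|f\|_{\mathcal H}^2=\sum_k\|f_k\|_W^2$. Write $f(u)=\sum_kf_k(u_k)=\langle f,\Phi(u)\rangle$. For a small constant $\alpha>0$, set

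$$M=\lceil\alpha n/d\rceil,\qquad \lambda=nM^{-2m}.$$

### 2.1 Penalized estimation

The first estimator is a doubly penalized fit, as in Müller and van de Geer [2015]:

$$(\hat{\boldsymbol\beta},\hat g)=\arg\min_{b,f}\ \sum_{i=1}^n\{\tilde Y_i-\mathbf X_i^Tb-f(\mathbf U_i)\}^2+\lambda\|f\|_{\mathcal H}^2+2n\tau\|b\|_1 . \tag{2}$$

### 2.2 Bias reduction

The second estimator is for fixed $p$. It builds an instrument that is nearly orthogonal, in the population, to all smooth additive functions. Fix $\eta\in(0,1/2)$ and write

$$L=\log n,\qquad \ell=\lfloor\eta L/(8\log L)\rfloor,\qquad b_j=L^{4j},\qquad z=(x,u).$$

- **Step 1.** Take two disjoint subsamples of size $n_0=\lfloor n/4\rfloor$. Let $S_1,S_2$ be the sums of $\Phi(\mathbf U_i)\otimes\Phi(\mathbf U_i)$ over them, and let $S=S_1+S_2$. For a large constant $K_1$, put
$$G_0=\{z:\langle\Phi(u),(\lambda+S_1)^{-1}\Phi(u)\rangle\le1\},\qquad k(z,z')=\frac{n}{K_1L}\langle\Phi(u),(\lambda+S)^{-1}\Phi(u')\rangle .$$
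For $y\in\mathbb R^n$ let $\mathcal Sy=(\lambda+S)^{-1}\sum y_i\Phi(\mathbf U_i)$, the sum running over both subsamples. Cut the remaining data into folds of size $n'=\lfloor n/(2L^3)\rfloor$. No fold is used twice.

- **Step 2.** Given $G_0\supset\dots\supset G_{j-1}$, a *run* computes $\mathbb R^p$-valued functions on $G_0$ by $\hat a_{-1}=0$, $\hat a_0(z)=x$ and
$$\hat a_{i+1}=\varsigma_i\{\hat a_i-\hat{\mathsf K}(1_{G_i}\hat a_i)\}-\hat a_{i-1},\qquad 0\le i<j. \tag{3}$$
Here $\varsigma_0=1$, and $\varsigma_i=2$ otherwise. Each use of $\hat{\mathsf K}f$ is the average of $k(\cdot,z)f(z)$ over a new fold.

- **Step 3.** For $j=1,\dots,\ell$, make $2\lceil6L\rceil+1$ runs and take the coordinatewise median of their $\hat a_j$. Let $G_j$ be the part of $G_{j-1}$ on which every coordinate of the median is at most $b_j$ in absolute value.

- **Step 4.** Make one more run and set $\hat\omega=1_{G_\ell}\sum_{j<\ell}c_j\hat a_j$, where $c_0=1/\ell$ and $c_j=2(\ell-j)/\ell^2$ for $j\ge1$. Let $\Psi(y)$ be the average of $\hat\omega(\mathbf X_i,\mathbf U_i)\{y_i-(\mathcal Sy)(\mathbf U_i)\}$ over a last fold. With $\mathbb X$ the $n\times p$ gene matrix, let $\check{\boldsymbol\beta}$ solve $\Psi(\tilde{\mathbf Y}-\mathbb Xb)=0$.

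The procedure uses $O(L\ell^2)=o(L^3)$ folds, so there are enough of them for large $n$. The polynomial (3) is in the spirit of Kong and Valiant [2018]. Step 3 removes rare covariate values that could otherwise dominate its variance.

## 3 Asymptotic results

Fix an integer $s\ge1$ and $\kappa\in(0,1/160]$. Let $\mathcal P$ be the set of laws satisfying (C1)–(C4) in the Appendix. These conditions require:

- bounded variables;
- Stute's censoring condition, with $P(C>1)\ge\kappa$;
- at most $s$ active genes, and a restricted eigenvalue bound for $E\,\mathrm{Cov}(\mathbf X\mid\mathbf U)$;
- $\|g_k\|_W\le1$ for every $k$.

They impose no smoothness on $E(\mathbf X\mid\mathbf U)$ and no restriction on the law of $\mathbf U$ in $[0,1]^d$. Put

$$r=\sqrt{\frac{\log p}{n}},\qquad A=\frac{d^{m+1/2}}{n^m}.$$

Throughout, $p\ge2$, $d\le n/\log n$, and $r\le r_0$ for a small constant $r_0$. The last condition forces $n$ to be large. Constants depend only on $m,s,\kappa$ unless stated otherwise.

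Define the minimax error $\mathcal R$ as the infimum of those $\rho$ for which some estimator $\bar{\boldsymbol\beta}$ satisfies $\sup_{\mathcal P}P(\|\bar{\boldsymbol\beta}-\boldsymbol\beta\|_2>\rho)\le1/10$.

**Theorem 1.** *There is a constant $c>0$ with the following property. Let*

$$\theta=c\min\Big\{1,\ r+\frac{A}{\log(e+A/r)}\Big\}.$$

*For every rule $\hat\jmath$ that selects one gene, there are an index $j$ and a law in $\mathcal P$ with $\boldsymbol\beta=\theta\mathbf e_j$ under which $P(\hat\jmath\ne j)\ge1/5$. This holds even if the uncensored times are observed. In particular, $\mathcal R\ge\theta/2$.*

The proof encodes each subject as an edge of a sparse random graph. There are two subpopulations, in which the active gene has apparent slopes $\theta$ and $-\theta$. One slope is real and the other is produced by confounding. The design reveals which is which only through short cycles and long paths, and both are rare.

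**Theorem 2.** *Take $\alpha$ small and $\tau$ a large constant multiple of $r+A$. Under every law in $\mathcal P$, with probability at least $9/10$,*

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le K(r+A).$$

*On this event, thresholding $\hat{\boldsymbol\beta}$ at $K(r+A)$ recovers the active genes whenever their effects exceed $2K(r+A)$ in absolute value.*

**Theorem 3.** *Suppose that $p\le s$, so that $p$ is fixed. Take $\alpha$ small and $K_1$ large. For all $n$ beyond a bound depending also on $\eta$, under every law in $\mathcal P$, with probability at least $9/10$,*

$$\|\check{\boldsymbol\beta}-\boldsymbol\beta\|_2\le K_\eta\Big(n^{-1/2+\eta}+A\,\frac{\log\log n}{\sqrt{\log n}}\Big).$$

In Theorems 2 and 3, the level $9/10$ can be replaced by any number below one by changing the constants.

The last result concerns the estimator whose asymptotic normality Xia et al. study: the weighted spline fit on the true set of genes. Use splines of a fixed degree $\nu\ge1$ whose nonrandom knots divide $[0,1]$ into $M_n$ intervals. Let $\tilde\beta_1$ be the value of $b$ that minimizes $\sum_iW_i\{Y_i-bX_{i1}-\sum_kf_k(U_{ik})\}^2$ over $b$ and such splines $f_k$.

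**Theorem 4.** *Let $\rho_n=\min\{1,dn^{-m/(m+1)}\}$ and suppose that $\sqrt n\rho_n\to\infty$. For every choice of $M_n$ and of the knots, there are laws in $\mathcal P$ with $\boldsymbol\beta=\mathbf e_1/4$ under which $P(|\tilde\beta_1-1/4|\ge c_\nu\rho_n)\to1$, where $c_\nu>0$ depends only on $m$ and $\nu$.*

Table 1 collects the consequences for $m=2$. Its last row lies within the range where Theorem 2 still gives consistency.

| Number of confounders | Conclusion over $\mathcal P$ |
|---|---|
| $d=O\{(n^3\log p)^{1/5}\}$ | $\mathcal R=O(r)$, and only in this range |
| $d=o(n^{4/5})$ | $\mathcal R\to0$ |
| $d=o\{n^{4/5}(\log n)^{1/5}(\log\log n)^{-2/5}\}$, with $p\le s$ | $\mathcal R\to0$ |
| $d\ge n^{4/5}(\log n)^{2/5}$ | $\mathcal R$ is bounded away from zero |
| $d\asymp n^{2/3}$ | the weighted spline fit is not uniformly consistent |

Table 1: Consequences of Theorems 1–4 when $m=2$ and $r\to0$.

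## 4 Concluding Remarks

With two derivatives, the condition $d\ll n$ is too weak for any procedure. The weighted spline fit loses the root-$n$ rate in the worst case once $d\gg n^{1/6}$. Its weights depend on the errors, which causes an incidental parameter bias [Neyman and Scott, 1948] when there are many knots. With few knots, the approximation errors of dependent confounders can add up.

For the confounding term, a factor $\sqrt{\log n}\,\log\log n$ separates our bounds when $p$ is fixed, and a factor of order at most $\log n$ separates them in general. In Theorem 3 the factor $\sqrt{\log n}$ is lost only through Lemma 5. The lower bound uses strongly dependent confounders with an unknown distribution, so it does not exclude faster rates when that distribution is known.

## Appendix: Conditions and Proofs

The class $\mathcal P$ consists of the laws that satisfy (1) and the following conditions.

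(C1) $E(\varepsilon\mid\mathbf X,\mathbf U)=0$, $|T|\le1$, $\max_j|X_j|\le1$, and $\mathbf U\in[0,1]^d$.

(C2) $T$ and $C$ are independent, and $P(T\le C\mid T,\mathbf X,\mathbf U)=P(T\le C\mid T)$. The function $\bar G(t)=P(C>t)$ is continuous, and $\bar G(1)\ge\kappa$.

(C3) $\boldsymbol\beta$ has at most $s$ nonzero entries. The matrix $\Gamma=E\,\mathrm{Cov}(\mathbf X\mid\mathbf U)$ satisfies $v^T\Gamma v\ge\kappa\|v\|_2^2$ whenever $\|v\|_1\le4\sqrt s\|v\|_2$.

(C4) $\|g_k\|_W\le1$ for $k=1,\dots,d$.

We write $\lesssim$ for an inequality up to a constant factor.

### A.1 The lower bound

The first lemma shows that smooth additive functions can take arbitrary small values on a large finite set. It rests on an argument of the type due to Kashin [1977].

**Lemma 1.** *Let $V$ be a finite set with $|V|\ge d\ge400$, and let $D=\lfloor d/2\rfloor$. There is an injection $u:V\to[0,1]^D$ such that every $\gamma:V\to\mathbb R$ with $\max|\gamma|\le c_m\sqrt d\,(d/|V|)^m$ can be written as $\gamma_v=\sum_{k\le D}f_k(u_k(v))$ with all $\|f_k\|_W\le1$.*

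*Proof.* Let $D_0=\lfloor D/100\rfloor$, and draw $\zeta_1,\dots,\zeta_D$ independently and uniformly from $\{\pm1\}^{D_0}$. For a unit vector $x$, Khintchine's inequality gives $E|\zeta_1^Tx|\ge3^{-1/2}$. By symmetrization and contraction,

$$E\sup_{\|x\|_2=1}\Big\{E|\zeta_1^Tx|-\frac1D\sum_k|\zeta_k^Tx|\Big\}\le2\sqrt{D_0/D}\le\frac15 .$$

Fix a realization with $\sum_k|\zeta_k^Tx|\ge D\|x\|_2/3$ for all $x$. Comparing support functions shows that $\{\sum_ka_k\zeta_k:|a_k|\le1\}$ contains the ball of radius $D/3$. Hence every $y\in\mathbb R^{D_0}$ equals $\sum_ka_k\zeta_k$ with $|a_k|\le3\|y\|_2/D\le\|y\|_\infty/\sqrt D$.

Index $V$ by pairs $(l,i)$ with $i\le D_0$ and $l\le M'=\lceil|V|/D_0\rceil\lesssim|V|/d$. Set

$$u_k(l,i)=(l-1/2+\zeta_{ki}/4)/M'.$$

This map is injective because the $\zeta_k$ span $\mathbb R^{D_0}$. For each $l$, represent $(\gamma_{l,i})_i$, padded with zeros if necessary, by coefficients $a_{kl}$ as above.

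Let $\psi$ be smooth, odd, and supported in $(-1/2,1/2)$, with $\psi(1/4)=1$. The functions $f_k(x)=\sum_la_{kl}\psi(M'x-l+1/2)$ reproduce $\gamma$. They vanish near zero, and $|f_k^{(m)}|\lesssim M'^m\max|\gamma|/\sqrt D$. □

We now construct one *block* of the hard instance. Its parameters are an even integer $H\ge2$, an integer $N\ge20H$, and positive numbers $q\le1/4$ and $\theta\le1/6$. There are $6H+1$ labels, arranged in a pool and four ladders. Label $a$ has a weight $t_a$ and a sign $\sigma_a$.

| Part | Labels | Weight of each label | Sign |
|---|---|---|---|
| Pool | one label, $*$ | $H$ | $+$ |
| Ladder 1 | rungs $1,\dots,H$ | 2 | $+$ |
| Ladder 2 | rungs $1,\dots,2H$ | 1 | $+$ |
| Ladder 3 | rungs $1,\dots,H$ | 1 | $-$ |
| Ladder 4 | rungs $1,\dots,2H$ | 2 | $-$ |

The weights sum to $10H$. Put $\mu_a=Nt_a/(10H)$. A labelling $h$ of $N$ vertices is *balanced* if each label $a$ occurs between $\mu_a/2$ and $2\mu_a$ times. Balanced labellings exist because $\mu_a\ge2$.

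For $o\in\{\pm1\}$, let $w(a,a',o)=1/t_a$ if $a=a'=*$, or if $a$ and $a'$ are rungs $i$ and $i+o$ of one ladder. Otherwise let $w=0$. Given $h$, *records* $(v,v',o)$ form a Poisson process with intensities

$$(qH/N)\,w(h_v,h_{v'},o).$$

Let $\Lambda(h)$ be the total intensity. Direct summation gives the following facts for balanced $h$.

1. The records at any vertex have total intensity at most $q$.
2. The records joining two given vertices have intensity at most $4qH/N$, and at most $4q/N$ in the pool.
3. $\Lambda(h)\le2qN/5$, and the pool contributes at least $qN/200$.

Draw $h$ from the prior

$$\Pi(h)\propto I(h\text{ balanced})\,e^{\Lambda(h)}\prod_vt_{h_v}.$$

The exponential factor cancels the Poisson normalization. Similar tilts are used for planted models [Coja-Oghlan et al., 2018].

Let $Q_a$ have density $(1+3at)/2$ on $[-1,1]$, so that its mean is $a$. Bounding Kullback–Leibler divergence by chi-square gives $\mathrm{KL}(Q_a,Q_0)\le3a^2$ and $\mathrm{KL}(Q_a,Q_{-a})\le24a^2$ for $|a|\le1/6$.

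For $\xi\in\{\pm1\}$, give each record an independent response with law $Q_a$, where $a=\theta\xi o\,\sigma_{h_v}$. Let $P_\xi$ be the law of the records and responses, with $h$ integrated out.

**Lemma 2.** *With an absolute implied constant,*
$$\mathrm{TV}(P_+,P_-)\lesssim q+H^3/N+\theta\sqrt{Nq^{H/2}}.$$

*Proof.* **The posterior.** Let $\mathcal D$ be the multigraph of records, without responses. The posterior of $h$ given $\mathcal D$ is $\pi(\cdot\mid\text{balanced})$, where

$$\pi(h)\propto\prod_vt_{h_v}\prod_{(v,v',o)\in\mathcal D}w(h_v,h_{v'},o).$$

Under $\pi$ the components of $\mathcal D$ are independent. Each lies in the pool or in a single ladder, and so has one sign.

Consider a component with $k$ vertices and $k'$ records. Placing it in the pool has weight $H^{k-k'}$. It can be placed in a ladder only if its values $o$ are the increments of a height function. Let $\rho$ be the largest height minus the smallest. A ladder with $H'$ rungs of weight $t$ then offers $(H'-\rho)_+$ placements, each of weight $t^{k-k'}$.

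For a tree with $\rho\le H$, the positive and negative placements have equal total weight:

$$H+2(H-\rho)+(2H-\rho)=(H-\rho)+2(2H-\rho). \tag{A.1}$$

Its sign is therefore fair. The total weight is at least $4H$, so a given vertex of this tree has label $a$ with probability at most $t_a/(4H)=2.5\mu_a/N$. For an isolated vertex this probability is $\mu_a/N$.

If $k'=k$, all ladder placements have weight one. The sign of such a unicyclic component is therefore fair, given that it is not in the pool.

**Exceptional components.** Call a tree *tall* if $\rho>H$. We use the standard counts for subcritical graphs [Janson et al., 2000], conditionally on a balanced $h$. By fact 1, the expected number of self-avoiding paths with $k$ edges from a given vertex is at most $q^k$. Together with fact 2, this gives the following bounds.

- The component sizes satisfy $E\sum_{\mathcal C}|\mathcal C|^2\le N/(1-q)\le2N$.
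- Every vertex of a tall tree starts a path with $H/2$ edges. Tall trees thus contain at most $Nq^{H/2}$ vertices in expectation, and no more records.
- Every vertex of a component with a cycle starts a path whose last vertex is joined to the path by a further record. The expected number of such vertices is at most $N\sum_{k\ge0}(k+1)q^k(4qH/N)\lesssim H$.
- A component with $k'>k$ contains a path and two further records that join its ends to vertices of the path. Such a component exists with probability at most $\sum_{k\ge1}Nq^{k-1}k^2(4qH/N)^2\lesssim H^2/N$.
- The pool contains a cycle with probability at most $\sum_{k\ge1}Nq^{k-1}(4q/N)\le8q$. Loops and double edges count as cycles.

**Removing the balance condition.** Let $\epsilon_0=E\,\pi(\text{not balanced})$. Let $N_1$ count the non-isolated vertices, and let $N_2$ count those in tall trees or components with a cycle.

Suppose that $N_1\le N/4$ and $N_2\le N/(40H)$. The $\pi$-mean count of label $a$ is then at least $3\mu_a/4$ and at most $(1+1.5N_1/N)\mu_a+N_2\le13\mu_a/8$. Its $\pi$-variance is at most $\sum|\mathcal C|^2$. Imbalance requires a deviation of at least $N/(40H)$ for one of the $6H+1$ labels. The inequalities of Markov and Chebyshev give

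$$\epsilon_0\lesssim q+H(q^{H/2}+H/N)+H^3/N\lesssim q+H^3/N,$$

where we used $Hq^{H/2}\le2q$.

**Conclusion.** Generate the responses from a labelling drawn from $\pi$ instead of the posterior. This changes each $P_\xi$ by at most $\epsilon_0$ in total variation.

Suppose that no component has $k'>k$. Let $\mathcal E$ be the event that no unicyclic component is placed in the pool. Then $E\pi(\mathcal E^c)\le8q+\epsilon_0$. Given $\mathcal D$ and $\mathcal E$, the components remain independent, and all but the tall trees have fair signs.

Changing $\xi$ therefore changes the law of the responses only on tall trees. If these contain $N_3$ records, Pinsker's inequality bounds the conditional distance by $\theta\sqrt{12N_3}$. Taking expectations proves the lemma. □

*Proof of Theorem 1.* Let $J$ be uniform on $\{1,\dots,p\}$. By Fano's inequality, a rule that finds $J$ with probability at least $3/4$ requires

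$$I(J;\text{data})\ge\mathrm{KL}\{\mathrm{Ber}(3/4),\mathrm{Ber}(1/p)\}\ge\tfrac16\log p. \tag{A.2}$$

In both constructions below, $C$ is independent of everything else and has any law allowed by (C2). We may therefore suppose that $T$ is observed.

Suppose first that $r\ge A/\log(e+A/r)$. Take $\mathbf U=0$, $g=0$, $\mathbf X$ uniform on $\{\pm1\}^p$, and $T\sim Q_{\theta X_J}$. The information is at most $3n\theta^2\le12c^2\log p$. This violates (A.2) for small $c$.

In the remaining case, $\theta\le2c\min\{1,A/\log(e+A/r)\}$. Also $A>r$, which gives $d\ge400$ when $r_0$ is small.

Let $B=\lceil5000s^2\log p\rceil$. By Hoeffding's inequality and a union bound, there are signs $\xi_{jb}$ such that

$$\Big|\frac1B\sum_{b\le B}\xi_{jb}\xi_{j'b}\Big|\le\frac1{32s}\qquad(j\ne j').$$

Take $B$ independent blocks with a constant $q\le e^{-2}$ and

$$N=\lceil400n/(qB)\rceil,\qquad H=2\lceil\log\{e+\min(A,1)/r\}\rceil .$$

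Apply Lemma 1 to the set of all $BN$ vertices. A record $(v,v',o)$ of block $b$ becomes a subject with

$$\mathbf U=(u(v),u(v')),\qquad X_j=\xi_{jb}\,o\quad(1\le j\le p).$$

If $d$ is odd, the last confounder is zero. Given $J=j$, the responses $T$ in block $b$ are generated with $\xi=\xi_{jb}$. For fixed labellings, normalizing the intensity gives a law for one subject. We check that it belongs to $\mathcal P$.

Put $\gamma_v=-2\theta\xi_{jb}i$ if $v$ lies in block $b$ on rung $i$ of a negative ladder, and $\gamma_v=0$ otherwise. Then

$$E(T\mid\mathbf X,\mathbf U)=\theta X_j\sigma_{h_v}=\theta X_j+\gamma_{v'}-\gamma_v .$$

We have $\max|\gamma|\le4\theta H\lesssim cA$ and $n\le BN\lesssim n/q$. If $c$ is small compared with $q^m$, Lemma 1 writes $\gamma_{v'}-\gamma_v$ as an additive function satisfying (C4). Thus (1) and (C1) hold with $\boldsymbol\beta=\theta\mathbf e_j$.

In the pool, $o$ is a fair sign given $\mathbf U$. By fact 3, the pool of each block has probability at least $1/(80B)$. Hence, whenever $\|y\|_1\le4\sqrt s\|y\|_2$,

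$$y^T\Gamma y\ge\frac1{80B}\sum_b\Big(\sum_jy_j\xi_{jb}\Big)^2\ge\frac1{80}\Big(\|y\|_2^2-\frac{\|y\|_1^2}{32s}\Big)\ge\frac{\|y\|_2^2}{160}.$$

This is (C3).

Let $\Delta=\mathrm{TV}(P_+,P_-)$. The laws $P_+$ and $P_-$ share a common part of mass $1-\Delta$, so one block carries information at most $\Delta\log2$ about $J$. The blocks are independent given $J$, so $I(J;\text{data})\le B\Delta\log2$.

We have $N\asymp1/(qr^2)$, $q^{H/4}\le r/\min(A,1)$, and $\theta\le2c\min(A,1)$. Lemma 2 therefore gives

$$\Delta\lesssim q+r^2\log^3(e+1/r)+c/\sqrt q .$$

Choose $q$ small, and then $r_0$ and $c$ small. The information is then below $\frac16\log p$, so every rule errs with average probability above $1/4$ in the Poisson experiment.

Finally, the total intensity is at least $2n$ by fact 3. Except with probability at most $2/n$, there are at least $n$ records. Given the labellings, $n$ of them chosen at random form an independent sample from the law constructed above. A rule with error below $1/5$ under all these laws would have average error below $1/5+2/n\le1/4$, a contradiction.

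The bound on $\mathcal R$ follows because the vectors $\theta\mathbf e_j$ are $\sqrt2\,\theta$ apart. □

### A.2 The penalized estimator

**Lemma 3.** *Suppose that $d\le\alpha n$. If $S'$ is a sum of at most $n$ operators $\Phi(u_i)\otimes\Phi(u_i)$, then $\mathrm{tr}\{S'(\lambda+S')^{-1}\}\le2(m+1)\alpha n$. Moreover, $\lambda\|g\|_{\mathcal H}^2/n\le\alpha^{-2m}A^2$.*

*Proof.* Let $\mathcal H_0$ be spanned by the representers of the functionals $f\mapsto f_k^{(j)}(l/M)$, for $k\le d$, $j<m$ and $0\le l<M$. Its dimension is at most $mdM$.

If $f\perp\mathcal H_0$, Taylor's formula gives $|f_k(x)|\le M^{1/2-m}\|f_k\|_W$. The part of $\Phi(u)$ orthogonal to $\mathcal H_0$ therefore has squared norm at most $dM^{1-2m}$.

The operator $S'(\lambda+S')^{-1}$ is dominated both by the identity and by $S'/\lambda$. Its trace is thus at most $mdM+ndM^{1-2m}/\lambda=(m+1)dM\le2(m+1)\alpha n$. The second claim follows from $\|g\|_{\mathcal H}^2\le d$. □

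**Lemma 4.** *We can write $\tilde{\mathbf Y}=\mathbb X\boldsymbol\beta+\mathbf g+\mathbf e+\mathbf e'$, where $\mathbf g=(g(\mathbf U_i))_i$. Given all covariates, the $e_i$ are independent, centred and bounded by $2/\kappa$. Also $E\|\mathbf e'\|_2^2\lesssim1$.*

*Proof.* Set $e_i=\delta_iY_i/\bar G(Y_i)-E(T_i\mid\mathbf X_i,\mathbf U_i)$. The claims about $\mathbf e$ follow from (C1) and (C2).

Fix $i$. Among the other subjects, let $N^c$ count the observed censorings and let $R(t)$ be the number at risk. Then $W_i=\delta_iV(T_i)$, where $V$ is the product of the factors $1+1/R(t)$ over the jumps of $N^c$ so far. Hence $|e_i'|\le\kappa^{-1}|(V\bar G)(T_i)-1|$.

Put $\Lambda^c=-\log\bar G$, which is at most $\log(1/\kappa)$ for $t\le1$. The process $M^c=N^c-\int R\,d\Lambda^c$ is a martingale, and

$$d(V\bar G)=\bar GV_-\{I(R>0)R^{-1}dM^c-I(R=0)\,d\Lambda^c\}.$$

Since $(1+1/R)^4\le1+15/R$, Gronwall's inequality gives $EV(t)^4\le\kappa^{-15}$ for $t\le1$. The variable $R(t)$ is binomial, so $E\{R(t)+1\}^{-2}\le2/\{n\kappa P(T\ge t)\}^2$. The martingale isometry and the Cauchy–Schwarz inequality now give

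$$E\{(V\bar G)(t)-1\}^2\lesssim\int_{-\infty}^tE\frac{V(x-)^2}{R(x)+1}\,d\Lambda^c(x)\lesssim\frac1n\int_{-\infty}^t\frac{d\Lambda^c(x)}{P(T\ge x)}.$$

Integrate over $t=T_i$, which is independent of $V$. Fubini's theorem gives $Ee_i'^2\lesssim\Lambda^c(1)/n$. □

*Proof of Theorem 2.* Let $\mathbf K$ be the Gram matrix of the $\Phi(\mathbf U_i)$ and put $\mathbf R=\lambda(\lambda I+\mathbf K)^{-1}$. Then $0\preceq\mathbf R\preceq I$ and

$$y^T\mathbf Ry=\min_f\Big[\sum_i\{y_i-f(\mathbf U_i)\}^2+\lambda\|f\|_{\mathcal H}^2\Big].$$

Lemma 3 gives $\mathrm{tr}(I-\mathbf R)\le2(m+1)\alpha n$ and $\mathbf g^T\mathbf R\mathbf g/n\le\alpha^{-2m}A^2$.

Let $\Gamma_i=\mathrm{Cov}(\mathbf X_i\mid\mathbf U_i)$ and $\hat\Gamma=\mathbb X^T\mathbf R\mathbb X/n$. Given the confounders, the rows of $\mathbb X$ are independent. Therefore

$$v^TE(\hat\Gamma\mid\mathbf U_1,\dots,\mathbf U_n)v\ge\frac1n\sum_i\mathbf R_{ii}\,v^T\Gamma_iv\ge\frac1n\sum_iv^T\Gamma_iv-2(m+1)\alpha\|v\|_1^2.$$

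Apply the Hanson–Wright and Hoeffding inequalities to sums and differences of columns of $\mathbb X$, and Hoeffding's inequality to $n^{-1}\sum\Gamma_i$. With probability at least $0.99$, all entries of $\hat\Gamma-E(\hat\Gamma\mid\mathbf U_1,\dots,\mathbf U_n)$ and of $n^{-1}\sum\Gamma_i-\Gamma$ are $O(r)$. For small $\alpha$ and $r_0$, it follows that $v^T\hat\Gamma v\ge\kappa\|v\|_2^2/2$ on the cone in (C3).

Next use Lemma 4, with Cauchy–Schwarz for $\mathbf g$ and $\mathbf e'$ and Hoeffding's inequality for $\mathbf e$. With probability at least $0.98$,

$$\|\mathbb X^T\mathbf R(\tilde{\mathbf Y}-\mathbb X\boldsymbol\beta)\|_\infty/n\lesssim A+r .$$

Take $\tau$ at least twice this bound. Let $v=\hat{\boldsymbol\beta}-\boldsymbol\beta$ and let $\mathcal I$ be the support of $\boldsymbol\beta$. Profiling $f$ out of (2) and comparing $\hat{\boldsymbol\beta}$ with $\boldsymbol\beta$ gives

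$$v^T\hat\Gamma v\le3\tau\|v_{\mathcal I}\|_1-\tau\|v_{\mathcal I^c}\|_1.$$

Thus $v$ lies in the cone, and $\|v\|_2\le6\tau\sqrt s/\kappa$. The claim about thresholding is immediate. □

### A.3 The bias-reduced estimator

In this subsection $P$ is the law of $(\mathbf X,\mathbf U)$. Functions are set to zero outside $G_0$, and $\|\cdot\|_2$ applied to a function is the $L^2(P)$ norm. Let $\mathcal K$ be the reproducing kernel Hilbert space of $k$ on $G_0$. Its squared norm is the minimum of $(K_1L/n)\langle f,(\lambda+S)f\rangle$ over all $f\in\mathcal H$ that represent the given function. Since $k(z,z)\le n$, we have $\|h\|_\infty\le\sqrt n\|h\|_{\mathcal K}$.

**Lemma 5.** *For small $\alpha$ and large $K_1$, with probability at least $0.98$, we have $P(G_0^c)\le\kappa/(16p)$ and $\|h\|_2\le\|h\|_{\mathcal K}$ for all $h\in\mathcal K$.*

*Proof.* Add a new point to the first subsample, and let $x=\langle\Phi,(\lambda+S_1)^{-1}\Phi\rangle$ at that point. Its ridge leverage in the enlarged sample is $x/(1+x)$. By exchangeability and Lemma 3, the mean of this leverage is $O(\alpha)$. Hence $EP(G_0^c)\lesssim\alpha$, and Markov's inequality gives the first claim.

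For the second claim we use Theorem 3.1 of Rudelson and Vershynin [2007]. If $\zeta_1,\dots,\zeta_{n_0}$ are independent and identically distributed, $\|\zeta_1\|^2\le b$, and $\|n_0E\zeta_1\otimes\zeta_1\|\le1$, then

$$E\Big\|\sum_i(\zeta_i\otimes\zeta_i-E\zeta_i\otimes\zeta_i)\Big\|\le K_0\sqrt{b\log n_0},$$

provided that the right side is below one. The constant $K_0$ is absolute, so the result extends to separable Hilbert spaces.

Condition on the first subsample. Put $\Sigma=P(1_{G_0}\Phi\otimes\Phi)$ and $\Omega=n_0\Sigma+K_2L(\lambda+S_1)$. Apply the inequality to $\zeta_i=1_{G_0}\Omega^{-1/2}\Phi(\mathbf U_i)$ on the second subsample, with $b=1/(K_2L)$. For large $K_2$, with probability at least $0.99$, we get $n_0\Sigma-S_2\preceq\Omega/2$. Thus

$$n_0\Sigma\preceq2S_2+K_2L(\lambda+S_1),$$

which proves the claim for large $K_1$. □

From now on we condition on this event. The operator $\mathsf Kf=\int k(\cdot,z)f(z)\,dP(z)$ satisfies

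$$\langle\mathsf Kf,h\rangle_{\mathcal K}=P(fh),\qquad\|\mathsf Kf\|_{\mathcal K}\le\|f\|_2,\qquad0\preceq\mathsf K\preceq I\ \text{ on }L^2(P).$$

Write $\mathsf K_j=1_{G_j}\mathsf K1_{G_j}$, and let $\mathsf T_j$ be the Chebyshev polynomial of the first kind. Given the sets $G_i$, the mean $a_j$ of a new run obeys (3) with $\mathsf K$ in place of $\hat{\mathsf K}$. Statements about $\mathbb R^p$-valued functions are meant coordinatewise.

**Lemma 6.** *With probability tending to one, Step 3 produces sets with the following properties for all $j\le\ell$.*

*(a) A new run has $\mathrm{Var}\,\hat a_j(z)\le b_j^2/100$ at every $z\in G_0$.*

*(b) Let $h$ vanish outside $G_j$, with $\|h\|_2\le1$ and $\|h\|_\infty\le\sqrt n$. If $\hat P$ averages over a new fold, then $E\{\hat P(h\hat a_j)-P(ha_j)\}^2\lesssim L^3b_j^2/n$.*

*(c) $\|1_{G_\ell}a_j-\mathsf T_j(I-\mathsf K_\ell)1_{G_\ell}a_0\|_2\lesssim L^{-2}$, and $P(G_0\setminus G_\ell)\lesssim L^{-8}$.*

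*Proof.* By (3), $a_j-a_0$ lies in $\mathcal K$ and has norm at most $7^j$. Since $\ell=o(L)$, we have $|a_j|\le n$. Put

$$s_j^2=n\sup_{\|h\|_{\mathcal K}\le1}E\langle h,\hat a_j-a_j\rangle_{\mathcal K}^2 .$$

Then $\mathrm{Var}\,\hat a_j(z)\le s_j^2$. We prove $s_j\le b_j/10$ by induction, starting from $s_{-1}=s_0=0$.

Suppose the bound holds up to $j$. For $j\ge1$, let $F_j$ be the set where a coordinate of the median in Step 3 differs from $a_j$ by more than $b_j/2$. Let $F_0$ be empty. At a fixed point, one run errs by this much with probability at most $1/25$. The median does so with probability at most $(2/5)^{12L}\le n^{-10}$. Hence $P(F_j)\le n^{-8}$, except with probability $pn^{-2}$. We exclude these at most $\ell$ events. Outside $F_j$,

$$|a_j|\le\tfrac32b_j\ \text{ on }G_j,\qquad\text{some coordinate of }|a_j|\text{ exceeds }\tfrac12b_j\ \text{ on }G_{j-1}\setminus G_j. \tag{A.3}$$

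For $h$ as in (b), write

$$\hat P(h\hat a_j)-P(ha_j)=(\hat P-P)(h\hat a_j)+\langle\mathsf Kh,\hat a_j-a_j\rangle_{\mathcal K}.$$

The first term has second moment at most $P\{h^2(a_j^2+s_j^2)\}/n'\le4b_j^2/n'$. Here the set $F_j$ contributes at most $n^3n^{-8}$ to the integral. The second term has second moment at most $s_j^2/n$. This proves (b) for $j$.

Apply (b) to $1_{G_j}h$ with $\|h\|_{\mathcal K}\le1$. The recursion (3) gives

$$s_{j+1}\le2s_j+s_{j-1}+O(L^{3/2}b_j)\le b_{j+1}/10 .$$

This closes the induction and proves (a).

For (c), suppose that $\|1_{G_{j-1}}a_j\|_2\le2$ for $1\le j\le J$. This is vacuous for $J=0$. By (A.3), $P(G_{j-1}\setminus G_j)\lesssim b_j^{-2}$ for these $j$. Therefore

$$\|1_{G_j\setminus G_J}a_j\|_2\lesssim b_j/b_{j+1}+n^{-3}\lesssim L^{-4}\qquad(0\le j\le J).$$

The functions $1_{G_J}a_j$ thus satisfy the Chebyshev recursion for $I-\mathsf K_J$, with an error of norm $O(L^{-4})$ at each step. Each error is propagated by a Chebyshev polynomial of the second kind, of operator norm at most $\ell+1$. Hence

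$$\|1_{G_J}a_j-\mathsf T_j(I-\mathsf K_J)1_{G_J}a_0\|_2\lesssim\ell^2L^{-4}\le L^{-2}\qquad(j\le J+1).$$

In particular $\|1_{G_J}a_{J+1}\|_2\le2$, so this induction continues to $J=\ell$. Summing the bounds on $P(G_{j-1}\setminus G_j)$ completes (c). □

*Proof of Theorem 3.* Work on the events of Lemmas 5 and 6. All stochastic orders below are uniform over $\mathcal P$ and $d$. Put $G=G_\ell$ and $\omega=1_G\sum c_ja_j$. Fejér's identity gives

$$\varphi(t):=\sum_{j<\ell}c_j\mathsf T_j(1-t)=\frac{1-\mathsf T_\ell(1-t)}{\ell^2t}.$$

On $[0,1]$ we have $\varphi(0)=1$, $0\le\varphi\le1$, and $t\varphi(t)^2\le2/\ell^2$. By Lemma 6(c), $\omega$ is within $O(L^{-2})$ of $\varphi(\mathsf K_\ell)1_Ga_0$.

If $f$ vanishes outside $G$, then $|P(fh)|\le\|h\|_{\mathcal K}\{P(f\mathsf K_\ell f)\}^{1/2}$. Consequently $|P(\omega h)|\lesssim\|h\|_{\mathcal K}/\ell$ for all $h\in\mathcal K$.

Let $\hat P$ average over the last fold. Since $b_\ell\le n^{\eta/2}$, Lemma 6(b) gives

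$$|\hat P(\hat\omega h)|\lesssim\|h\|_{\mathcal K}/\ell \tag{A.4}$$

with probability tending to one, for any $h$ determined by the two initial subsamples.

The definition of $\mathcal S$ gives $\langle\mathcal Sy,(\lambda+S)\mathcal Sy\rangle\le\|y\|_2^2$ and $g-\mathcal S\mathbf g=\lambda(\lambda+S)^{-1}g$. With Lemma 3, these imply

$$\|\mathcal Sy\|_{\mathcal K}\lesssim\sqrt{L/n}\,\|y\|_2,\qquad\|g-\mathcal S\mathbf g\|_{\mathcal K}\lesssim A\sqrt L. \tag{A.5}$$

**Confounding.** Equations (A.4) and (A.5) give $|\Psi(\mathbf g)|\lesssim A\sqrt L/\ell$.

**Invertibility.** Let $v$ be a unit vector and put $x_v=1_Gv^T\mathbf X$. The operator $\varphi(\mathsf K_\ell)$ dominates the projection onto the kernel of $\mathsf K_\ell$. The range of $\mathsf K_\ell$ consists of functions of the form $1_Gf(\mathbf U)$. Hence

$$P\{x_v\varphi(\mathsf K_\ell)x_v\}\ge\inf_fP[1_G\{v^T\mathbf X-f(\mathbf U)\}^2]\ge\kappa-4pP(G^c)\ge3\kappa/4-o(1).$$

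For the middle inequality, truncate $f$ at $\pm\sqrt p$ and use (C3), which covers every $v$ because $p\le s$.

By Lemma 6, $v^T\hat P(\hat\omega\mathbf X^T)v$ differs from the left side by $o_p(1)$. By (A.4) and (A.5), the term involving $\mathcal S\mathbb Xv$ is $O_p(\sqrt L/\ell)=o_p(1)$. Since $p$ is fixed, these bounds are uniform in $v$. Thus $v^T\Psi(\mathbb Xv)\ge\kappa/2$ for all unit vectors $v$, with probability tending to one.

**Noise and censoring.** Each coordinate of $\Psi(y)$ has the form $\psi^Ty$, where $\psi$ depends only on the covariates. Lemma 6 gives $E\|\hat\omega\|_2^2\lesssim b_\ell^2$. The entries of $\psi$ on the last fold therefore have norm $O_p(b_\ell/\sqrt{n'})$.

By (A.5), the remaining entries have norm at most a constant times $\sqrt{L/n}\,\|\hat{\mathsf K}\hat\omega\|_{\mathcal K}$, where $\hat{\mathsf K}$ uses the last fold. Moreover,

$$E\|\hat{\mathsf K}\hat\omega\|_{\mathcal K}^2\le(1+n/n')E\|\hat\omega\|_2^2 .$$

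Thus $\|\psi\|_2=O_p(L^2b_\ell/\sqrt n)=o_p(n^{-1/2+\eta})$. By Lemma 4, $\Psi(\mathbf e+\mathbf e')=O_p(\|\psi\|_2)$.

The result now follows from $\Psi\{\mathbb X(\check{\boldsymbol\beta}-\boldsymbol\beta)\}=\Psi(\mathbf g)+\Psi(\mathbf e+\mathbf e')$ and the definition of $\ell$. □

### A.4 The weighted spline estimator

*Proof of Theorem 4.* Let $X_2,\dots,X_p$ and an auxiliary variable $\zeta$ be fair signs, independent of each other and of everything else drawn below. Both examples have $\Gamma=\mathrm{diag}(1/4,1,\dots,1)$.

**Few knots.** Suppose that $M_n\le n^{1/(m+1)}$. Some knot interval has length at least $1/M_n$. Choose points $x_0,\dots,x_{\nu+1}$ that divide it into $\nu+3$ equal parts.

Let $J$ be binomial with parameters $\nu+1$ and $1/2$, and put $Z=(-1)^J$. The variable $Z$ is orthogonal to every polynomial in $J$ of degree at most $\nu$. Set

$$U_1=\dots=U_d=x_J,\qquad X_1=(Z+\zeta)/2,\qquad T=X_1/4+aZ,\qquad a=c'\rho_n,$$

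and take $C$ independent and uniform on $(1,2)$.

Since $a/d\le c'M_n^{-m}$, disjoint smooth bumps give functions with $g_k(x_j)=(-1)^ja/d$ that satisfy (C4) for small $c'$. There is no censoring. On these design points the additive splines are exactly the polynomials in $J$ of degree at most $\nu$, and $X_1$ is orthogonal to them. The law of large numbers gives

$$(\tilde\beta_1-1/4)/a\to E(X_1Z)/EX_1^2=1$$

in probability.

**Many knots.** Suppose that $M_n>n^{1/(m+1)}$. The spline space has dimension at least $M_n+1$, so it interpolates arbitrary values at some points $x_0,\dots,x_{M_n}$.

Consider the $dM_n$ vectors that have one coordinate in $\{x_1,\dots,x_{M_n}\}$ and all others equal to $x_0$. Let $\mathbf U$ be uniform on $D=\min(dM_n,\lfloor n/2\rfloor)$ of them. Then $D\ge n\rho_n/3$. The additive spline fit gives each of the $D$ groups a free intercept.

Let $X_1$ be Bernoulli$(1/2)$, independent of $\mathbf U$. Put $\varepsilon=X_1\zeta/2$ and $T=X_1/4+\varepsilon$. Let $C$ be independent, and uniform on either $(1/4,1/2)$ or $(1,2)$ with equal probabilities. Then $W_i=1$ when $T_i\le0$. When $T_i=3/4$, we have $W_i=\delta_i\hat w$ with a common factor $\hat w=2+O_p(n^{-1/2})$.

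With bars denoting weighted group means,

$$\tilde\beta_1-\frac14=\frac{\mathcal N}{\sum_iW_i(X_{i1}-\bar X_i)^2},\qquad\mathcal N=\sum_iW_i(X_{i1}-\bar X_i)(\varepsilon_i-\bar\varepsilon_i).$$

The denominator is at most $n$. Also

$$|\partial\mathcal N/\partial W_i|=|(X_{i1}-\bar X_i)(\varepsilon_i-\bar\varepsilon_i)|\le1.$$

Replacing $\hat w$ by $2$ therefore changes $\mathcal N$ by $O_p(\sqrt n)$. After this replacement, bounded differences give $\mathcal N=E\mathcal N+O_p(\sqrt n)$.

A group of size $k\ge2$ contributes

$$\sum_{i<j}\frac{W_iW_j(X_{i1}-X_{j1})(\varepsilon_i-\varepsilon_j)}{\sum_lW_l}$$

to $\mathcal N$, with $0/0=0$. For a given pair, let $R$ be the total weight of the other group members, so that $ER=k-2$. By Jensen's inequality, the mean contribution of the pair is

$$\frac18E\Big(\frac1{3+R}-\frac1{2+R}\Big)\le-\frac1{8k(k+1)}.$$

The group thus contributes at most $-1/48$ in mean. Smaller groups contribute nothing. Since $n/D\ge2$, the expected number of groups of size at least two is bounded below by a constant multiple of $D$. Hence $-E\mathcal N\gtrsim n\rho_n$, which dominates $\sqrt n$. This proves the theorem. □
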